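# HARDNESS OF COVERING UNCROSSABLE BISET FAMILIES WITH NODE-WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] showed that a minimum node-weight edge-cover of an uncrossable set-family on $n$ nodes can be approximated within $O(\ln n)$. The same ratio was claimed for uncrossable families of bisets, which describe cuts that contain nodes. Fukunaga found an error in that extension and proved ratio $O(\gamma\ln n)$, where $\gamma$ is the largest number of nodes in a cut. We show that the factor $\gamma$ is essentially unavoidable. The biset problem has no polylogarithmic ratio unless P = NP. For every $\varepsilon>0$, it has no ratio $\gamma^{1-\varepsilon}\cdot\mathrm{polylog}(n)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Both bounds hold already for raising rooted element-connectivity from $\gamma$ to $\gamma+1$, when one pays for the end-nodes of the added edges. Under the usual assumption that the minimal members of residual families can be computed, we also give an algorithm with ratio $2\gamma+O(\ln n)$. Thus the lower bound is tight up to the $\varepsilon$ in the exponent.

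**Key words.** node-weights, uncrossable families, bisets, element-connectivity, hardness of approximation

**AMS subject classifications.** 68Q17, 68W25, 05C40

## 1. Introduction.

### 1.1. Motivation, problem definition, and previous work.

Many network design algorithms raise connectivity one unit at a time. Each step must cover a family of tight cuts by new edges, and this family is often uncrossable. For weights on the nodes, the basic result is due to Nutov [15, Theorem 1.4]. Extending the spider technique of Klein and Ravi [9], he obtained a logarithmic ratio for covering any uncrossable set-family. This is optimal up to a constant, since the problem contains Set-Cover.

We ask how far this theorem extends to cuts that contain nodes. In [15, section 5], certain cuts consisting of one node are turned into ordinary sets by modifying the graph. Larger cuts are described by bisets.

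DEFINITION 1.1. *A* biset *on $V$ is a pair $\hat X=(X,X^+)$ with $X\subseteq X^+\subseteq V$. Its* inner part *is $X$, its* outer part *is $X^+$, and its* boundary *is $X^+-X$. Intersection, union, and inclusion are taken in each coordinate, and $\hat X-\hat Y=(X-Y^+,X^+-Y)$.*

- *A biset family $\mathcal F$ is* uncrossable *if all $\hat X,\hat Y\in\mathcal F$ satisfy $\hat X\cap\hat Y,\hat X\cup\hat Y\in\mathcal F$ or $\hat X-\hat Y,\hat Y-\hat X\in\mathcal F$.*
- *An edge* covers *$\hat X$ if it joins $X$ to $V-X^+$. An edge-set covers $\mathcal F$ if each member of $\mathcal F$ is covered by one of its edges.*

We write $V(I)$ for the set of end-nodes of an edge-set $I$.

**Node-Weighted Biset-Family Cover (NWBFC).**
*Instance:* An uncrossable biset family $\mathcal F$ on $V$, an edge-set $E$ covering $\mathcal F$, and nonnegative node-weights $w$.
*Objective:* Find $I\subseteq E$ that covers $\mathcal F$ and minimizes $w(V(I))$.

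Let $n=|V|$, and let $\gamma$ be the largest size of a boundary in $\mathcal F$. Set-families are the case $\gamma=0$. The *residual family* $\mathcal F_I$ consists of the members that $I$ does not cover. The inclusion-minimal members of a family are its *min-cores*. As in [15], the family is given implicitly.

*Assumption* 1. Given any edge-set $I$ on $V$, the min-cores of $\mathcal F_I$ can be listed in polynomial time.

The main example is element-connectivity. Given a set of terminals, paths are *element-disjoint* if they share no edge and no nonterminal node.

**Node-Weighted Element-Connectivity Augmentation (NWECA).**
*Instance:* A graph $(V,E_0)$ with terminals $U$ and a root $s\in U$, in which every $t\in U-s$ has $k$ element-disjoint paths to $s$; an edge-set $E$; and nonnegative node-weights $w$.
*Objective:* Find $I\subseteq E$ with $w(V(I))$ minimum so that every $t\in U-s$ has $k+1$ such paths in $(V,E_0\cup I)$.

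NWECA is a case of NWBFC with $\gamma\le k$, and Assumption 1 is implemented by max-flow computations; see [16, 7]. Note that a node is paid for when it receives a new edge, even if it already belongs to the network. This models the upgrading of existing equipment, and is a special case of the activation costs studied in [7].

With edge-weights, uncrossable biset families can be covered within ratio 2, whatever $\gamma$ is; see [6, 16]. For node-weights, an extension to element-connectivity is announced at the end of [15], and ratio $O(\ln n)$ for NWBFC was claimed in [16]. Fukunaga [7] showed that the analysis fails: the center of a spider may enter the boundaries of many min-cores without reducing their number. Using a new potential function, he obtained ratio $O(\gamma\ln n)$ for $\gamma\ge1$, even for activation costs. Chekuri, Ene, and Vakilian (see [17]) showed that the logarithmic bound is valid for element-connectivity when the nodes of the existing network are free.

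These works leave open whether another algorithm achieves ratio $O(\ln n)$ for NWBFC. To our knowledge, the only known lower bound is the one from Set-Cover. The stronger bounds for node-connectivity [11, 12, 13] concern families that are not uncrossable, and hold already for edge-weights. The reduction from Densest $\ell$-Subgraph in [15] raises connectivity by many units.

### 1.2. Our results.

Our main result is that the dependence on $\gamma$ must be nearly linear, even if a large factor depending on $n$ is allowed. All our reductions are deterministic, and the families they produce satisfy Assumption 1.

THEOREM 1.1. *Let $0<\varepsilon<1$ and $c>0$ be constants. For* NWBFC *with $\gamma\ge1$, no polynomial time algorithm has ratio*

- *$O(\gamma^{1-\varepsilon}\ln^c n)$, unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$;
- *$O(\gamma^{1-\varepsilon}\,2^{\ln^{1-\varepsilon}n})$, unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$.

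*The same holds for* NWECA*, with $k$ in place of $\gamma$.*

A shorter argument shows that the ratio claimed in [16] would imply P = NP.

THEOREM 1.2. *Unless* P = NP*, neither* NWBFC *nor* NWECA *admits ratio $O(\ln^c n)$ for any constant $c$.*

One might now expect that the product $\gamma\ln n$ in Fukunaga's bound is also necessary. In fact, the two terms only add up. Let $H(\cdot)$ denote the harmonic numbers.

THEOREM 1.3. *Under Assumption* 1, NWBFC *admits ratio $2\gamma+160H(\nu_0)$, where $\nu_0\le n$ is the number of min-cores of $\mathcal F$.*

Hence, under the assumptions above, the best ratio for NWBFC is of order $\gamma+\ln n$ up to a factor $\gamma^{\varepsilon}$.

The lower bounds use the phenomenon found by Fukunaga. A node can lie in the boundaries of many min-cores without merging them. We show that each min-core can therefore pose its own directed path problem on $\gamma$ shared nodes. Theorem 1.2 then follows from Label Cover.

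To reach the exponent $1-\varepsilon$ we start from the games of Minzer and Zheng [13], whose soundness is almost the inverse of the alphabet size. Their theorem has a constant alphabet, while we need $\gamma$ to be much larger than $\ln n$. The parallel repetition bound of Dinur and Steurer [4] would lose a factor of 2 in the exponent. We refine their argument to show that, for the collision value, each repetition loses only a logarithm of the alphabet size.

Section 2 gives the encoding of path problems. Sections 3 and 4 prove Theorems 1.2 and 1.1, and section 5 proves Theorem 1.3.

## 2. Encoding directed paths by bisets.

Both lower bounds go through the following problem.

**Simultaneous Paths.**
*Instance:* A set $Q$ of weighted *hubs*, and simple digraphs $D_1,D_2,\dots$, where $D_j$ has node-set $Q_j\cup\{t_j,s\}$ with $Q_j\subseteq Q$. No arc enters $t_j$, leaves $s$, or goes from $t_j$ to $s$.
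*Objective:* Find a minimum-weight $A\subseteq Q$ so that each $D_j$ has a $t_js$-path with all internal nodes in $A$.

LEMMA 2.1. *Given an instance of* Simultaneous Paths *with $|Q_j|\le\gamma$ for all $j$, one can construct, in time polynomial in its size and $\gamma$, two instances with the same optimal value:*

- *an instance of* NWBFC *with largest boundary size $\gamma$ that satisfies Assumption* 1;
- *an instance of* NWECA *with $k=\gamma$.*

*Proof.* By adding isolated hubs, assume that $|Q_j|=\gamma$ for all $j$. Let $V$ consist of $s$, the hubs, the nodes $t_j$, and a new node $p_j(x)$ for every $j$ and $x\in Q_j$. Put $p_j(t_j)=t_j$. Hubs keep their weights, and all other nodes have weight 0. For every arc $xy$ of $D_j$, put the edge $p_j(x)y$ into $E$.

For $Y\subseteq Q_j$, let $\hat X_{j,Y}$ be the biset with inner part $\{t_j\}\cup p_j(Y)$ and boundary $Y$. Let $\mathcal F$ consist of all these bisets. For a fixed $j$ they are closed under intersection and union. If $\hat X,\hat X'$ have different indices $j$, then $\hat X-\hat X'=\hat X$ and $\hat X'-\hat X=\hat X'$. Thus $\mathcal F$ is uncrossable.

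An edge of $E$ covers $\hat X_{j,Y}$ exactly when it comes from an arc of $D_j$ that leaves $Y\cup\{t_j\}$. Hence $I\subseteq E$ covers $\mathcal F$ if and only if, for every $j$, it contains the edges corresponding to some $t_js$-path in $D_j$. The hubs incident to these edges are precisely the internal nodes of the path. So the optimal values agree.

To verify Assumption 1, let $I$ be any edge-set on $V$, fix $j$, and start with $Y=\emptyset$. Suppose that an edge of $I$ covers $\hat X_{j,Y}$, and let $v$ be its end outside the outer part. Every uncovered biset containing $\hat X_{j,Y}$ has $v$ in its outer part. If $v\in\{x,p_j(x)\}$ for some $x\in Q_j$, add $x$ to $Y$ and repeat. Otherwise, $\mathcal F_I$ has no member with index $j$. This procedure finds all min-cores of $\mathcal F_I$.

For NWECA, take the same $V,E,w$. The terminals are $s$ and the nodes $t_j$. Let $E_0$ be the union of the paths
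$$t_j,\ p_j(x),\ x,\ s\qquad\text{over all } j \text{ and } x\in Q_j. \tag{1}$$
These give each $t_j$ its $\gamma$ element-disjoint paths to $s$. We show that $I$ is feasible if and only if it covers $\mathcal F$.

If $\hat X_{j,Y}$ is not covered, delete the nodes of $Y$ and the edges $t_jp_j(x)$ with $x\in Q_j-Y$. These $\gamma$ elements separate $t_j$ from $s$, so $I$ is not feasible.

Conversely, suppose that $I$ contains the edges corresponding to a path $t_j,x_1,\dots,x_\ell,s$ of $D_j$. Replace the $\ell$ paths (1) from $t_j$ through $x_1,\dots,x_\ell$ by the $\ell+1$ paths
$$(t_j,x_1,s),\qquad (t_j,p_j(x_i),x_{i+1},s)\ \text{ for } 1\le i<\ell,\qquad (t_j,p_j(x_\ell),s).$$
The result is a set of $\gamma+1$ element-disjoint paths. □

*Remark.* Saturating nodes by free paths in order to control augmenting paths is a known device [11, 12]. Here the saturated nodes are also the ones that carry the weights. This keeps different digraphs apart without any separator containing a terminal.

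## 3. Polylogarithmic ratios (proof of Theorem 1.2).

DEFINITION 3.1. *A* game *$G$ with alphabet $[q]$ is a bipartite multigraph without isolated nodes, together with a relation $\pi_e\subseteq[q]\times[q]$ for each edge $e$. Its nodes are called* variables*. In an edge $e=uv$, the left variable is $u$. A labeling $\sigma$* satisfies *$e$ if $(\sigma(u),\sigma(v))\in\pi_e$, and $\mathrm{val}(G)$ is the largest fraction of edges satisfied by a labeling.*

*In a* projection game*, each $\pi_e$ relates every left label to at most one right label. In a* matching game*, each $\pi_e$ is a partial bijection.*

Let $\mu(u)$ be the degree of a variable $u$ divided by the number of edges. Thus $\mu$ is a probability distribution on each side.

THEOREM 3.1 (Dinur and Steurer [4], building on [14]). *For every constant $c>0$, given a projection game of size $N$ with alphabet size polynomial in $N$, it is* NP*-hard to distinguish value $1$ from value at most $1/\ln^cN$.*

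We apply the standard Min-Rep argument; cf. [10]. Given a projection game $G$, create a hub $(u,a)$ of weight $\mu(u)$ for every variable $u$ and label $a$. For each edge $e=uv$, let $D_e$ be the union of the paths $t_e,(u,a),(v,b),s$ over $(a,b)\in\pi_e$. If $\mathrm{val}(G)=1$, there is a solution of weight 2.

Now take a solution of weight $W$, and let $S(u)$ be the set of labels that it contains at $u$. Label each $u$ by an independent uniform element of $S(u)$. An edge $uv$ is satisfied with probability at least
$$\frac1{|S(u)|\,|S(v)|}\ge\frac4{(|S(u)|+|S(v)|)^2}.$$
The average of $|S(u)|+|S(v)|$ over the edges is $W$. By convexity, $\mathrm{val}(G)\ge4/W^2$. So in the second case of Theorem 3.1 we have $W\ge2\ln^{c/2}N$.

Since $c$ is arbitrary and Lemma 2.1 gives $n=N^{O(1)}$, Theorem 1.2 follows.

## 4. Nearly linear hardness (proof of Theorem 1.1).

### 4.1. Matching games.

We use the following result.

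THEOREM 4.1 (Minzer and Zheng [13, Theorem 1.3]). *For every $\eta>0$ there are arbitrarily large constants $q$ such that, for projection games with alphabet $[q]$, it is* NP*-hard to distinguish value at least $3/4$ from value at most $q^{\eta-1}$.*

COROLLARY 4.2. *For every $\eta>0$ there are arbitrarily large constants $q$ such that, for matching games with alphabet $[q]$, it is* NP*-hard to distinguish value at least $q^{-2\eta}$ from value at most $q^{\eta-1}$.*

*Proof.* Take a game from Theorem 4.1. Compute the maximum, over labelings $\sigma$ of the right side, of the average of $|\pi_e^{-1}(\sigma(v))|$ over the edges $e=uv$. This takes polynomial time, since each right variable can be optimized separately. If the maximum exceeds $q^\eta$, then uniformly random left labels show that the value exceeds $q^{\eta-1}$. In this case we output a fixed matching game of value 1.

Otherwise, let $d=\lceil4q^\eta\rceil$ and replace each edge $e$ by $d$ parallel edges. The $i$th copy matches each right label $b$ to the $i$th element of $\pi_e^{-1}(b)$, if there is one. This is a partial bijection contained in $\pi_e$, so the value does not increase.

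Suppose that $\sigma$ satisfies $3/4$ of the original edges. By Markov's inequality, at most $1/4$ of the edges have $|\pi_e^{-1}(\sigma(v))|>d$. So at least half of the edges have a satisfied copy, and the new value is at least $1/(2d)$. This is at least $q^{-2\eta}$ for large $q$. □

### 4.2. Repetition and the collision value.

We use the framework of [4]. Let $f(u,a)\ge0$ be defined on left variables and labels. For an edge $e=uv$, put
$$f^e(b)=\sum_{a:(a,b)\in\pi_e}f(u,a),\qquad (Gf)(v,b)=\mathbb E_{e\ni v}\,f^e(b),$$
where the expectation is over a uniform edge at $v$. For functions on the right side, use the inner product $\langle g,g'\rangle=\sum_v\mu(v)\sum_bg(v,b)g'(v,b)$.

DEFINITION 4.1. *The function $f$ is a* fractional labeling *if $\sum_af(u,a)\le1$ for all $u$. The (squared)* collision value *$\mathrm{col}(G)$ is the maximum of $\|Gf\|^2$ over fractional labelings.*

In a projection game, a fractional labeling has $\sum_b(Gf)(v,b)\le1$. Hence $\|Gf\|^2\le\sum_v\mu(v)\max_b(Gf)(v,b)$, and so
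$$\mathrm{col}(G)\le\mathrm{val}(G). \tag{2}$$

In the product $G\otimes G'$, variables, edges, and labels are pairs, and an edge is satisfied when both coordinates are. A product of matching games is a matching game, and $\mathrm{val}(G\otimes G')\ge\mathrm{val}(G)\,\mathrm{val}(G')$.

The next proof follows [4] in passing to vector-valued labelings and rounding them by correlated sampling [8]. Before rounding, we split the edges into dyadic classes, in the spirit of [2].

LEMMA 4.3. *Let $G,G'$ be projection games, where $G$ has alphabet $[q]$, and let $J=2\log_2q+3$. Then*
$$\mathrm{col}(G\otimes G')\le4J\,\bigl(\mathrm{col}(G)+q^{-2}\bigr)\,\mathrm{col}(G').$$

*Proof.* We may assume that $\mathrm{col}(G')>0$. Let $f$ be a fractional labeling of $G\otimes G'$, and write $f_{u,a}(u',a')=f((u,u'),(a,a'))$. For each pair $\omega=(v',b')$ of a right variable and a label of $G'$, define
$$f_\omega(u,a)=\sqrt{\frac{\mu(v')}{\mathrm{col}(G')}}\;(G'f_{u,a})(v',b'),\qquad m_\omega(u)=\sum_af_\omega(u,a).$$
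Then
$$\|(G\otimes G')f\|^2=\mathrm{col}(G')\sum_\omega\|Gf_\omega\|^2.$$
For each $u$, the function $\sum_af_{u,a}$ is a fractional labeling of $G'$. Therefore
$$\sum_\omega m_\omega(u)^2\le1. \tag{3}$$
It remains to prove that $\sum_\omega\|Gf_\omega\|^2\le4J(\mathrm{col}(G)+q^{-2})$.

Let $p_\omega(u,a)=f_\omega(u,a)/m_\omega(u)$, with $0/0=0$. For edges $e_1=u_1v$ and $e_2=u_2v$ of $G$, put
$$\kappa_\omega(e_1,e_2)=\min\{m_\omega(u_1)^2,m_\omega(u_2)^2\}\sum_bp_\omega^{e_1}(b)\,p_\omega^{e_2}(b).$$
Below, $v$ is drawn from $\mu$, and $e_1,e_2$ are independent uniform edges at $v$. We first show that
$$\sum_\omega\mathbb E_{v,e_1,e_2}\,\kappa_\omega(e_1,e_2)\le2\,\mathrm{col}(G). \tag{4}$$

By (3), after adding a dummy index $\omega_0$ with $p_{\omega_0}=0$, the numbers $m_\omega(u)^2$ extend to a probability distribution $P_u$. Draw one sequence of independent pairs $(\omega,\xi)$, where $\omega$ is a uniform index and $\xi$ is uniform in $[0,1]$. Let $\omega(u)$ be the index in the first pair with $\xi<P_u(\omega)$. By considering the first pair accepted by at least one of $u_1,u_2$, we get
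$$\Pr[\omega(u_1)=\omega(u_2)=\omega]\ge\tfrac12\min\{P_{u_1}(\omega),P_{u_2}(\omega)\}.$$
The function $p(u,a)=p_{\omega(u)}(u,a)$ is a fractional labeling, so $\|Gp\|^2\le\mathrm{col}(G)$. The expectation of $\|Gp\|^2$ is at least half the left side of (4). This proves (4).

Now fix $\omega$ and $v$, and let $M^2=\mathbb E_{e=uv}\,m_\omega(u)^2$. Assume $M>0$, as otherwise $(Gf_\omega)(v,\cdot)=0$. Call an edge $uv$ *exceptional* if $m_\omega(u)\notin[M/q,qM]$. The exceptional edges form one class. Classify the other edges at $v$ by the value of $\lfloor\log_2(m_\omega(u)/M)\rfloor$. There are at most $J$ classes in total.

Write $(Gf_\omega)(v,\cdot)=\sum_ig_i$, where $g_i$ is the contribution of class $i$ and $g_0$ that of the exceptional class. Then
$$\sum_bg_0(b)\le\frac Mq+\frac{M^2}{qM}=\frac{2M}q.$$
Within any other class, the values $m_\omega(u)$ differ by a factor of at most 2. So the product of two of them is at most twice the smaller square. By the Cauchy–Schwarz inequality,
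$$\sum_b(Gf_\omega)(v,b)^2\le J\sum_i\sum_bg_i(b)^2\le J\left(\frac{4M^2}{q^2}+2\,\mathbb E_{e_1,e_2}\,\kappa_\omega(e_1,e_2)\right).$$
Average over $v$ and sum over $\omega$. By (3), the terms $M^2$ add up to at most 1. Together with (4), this gives the required bound. □

COROLLARY 4.4. *For every integer $h\ge2$ there is a constant $q\ge(8h^2)^h$ with the following property. Given a formula of size $N$ and an integer $t\ge1$, one can construct in time $N^{O(t)}$ a matching game $G$ with alphabet size $R=q^t$ such that, for $\theta=R^{1/h}$,*

- *if the formula is satisfiable, then $\mathrm{val}(G)\ge\theta^{-1/(4h)}$;*
- *otherwise, $\mathrm{col}(G)\le\theta/R$.*

*Proof.* Apply Corollary 4.2 with $\eta=1/(8h^2)$, taking $q\ge(8h^2)^h$ so large that $8J\le q^\eta$. Let $G$ be the $t$th power of the resulting game. In the first case, $\mathrm{val}(G)\ge R^{-2\eta}=\theta^{-1/(4h)}$. In the second case, (2) and Lemma 4.3 give $\mathrm{col}(G)\le(8Jq^{\eta-1})^t\le R^{2\eta-1}\le\theta/R$. □

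### 4.3. Stars.

Fix $h,G,R,\theta$ as in Corollary 4.4, and note that $\theta\ge8h^2$. The argument of section 3 loses a square root, because it guesses a label at both ends of an edge. To avoid this loss we test many variables against one center, as in Feige's multiprover system [5].

DEFINITION 4.2. *A random* star *is chosen as follows. Draw a left variable $u_0$ from $\mu$. Independently for $i=1,\dots,h$, draw a uniform edge $e_i=u_0v_i$ at $u_0$, and then a uniform edge $e_i'=u_iv_i$ at $v_i$. Let $\psi_i=\pi_{e_i'}^{-1}\circ\pi_{e_i}$, which is a partial bijection of $[R]$.*

*Lists $S(u)\subseteq[R]$ on the left variables* satisfy *the star if there is a label $a$ such that $\psi_i(a)$ is defined and belongs to $S(u_i)$ for all $i=1,\dots,h$.*

Each $u_i$ has distribution $\mu$. Given $v_i$, the edges $e_i,e_i'$ are independent and uniform at $v_i$. So, for a labeling $\sigma$ and lists $S$ with indicator functions $1_\sigma$ and $1_S$,
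$$\Pr\bigl[\psi_1(\sigma(u_0))\in S(u_1)\bigr]=\langle G1_\sigma,G1_S\rangle. \tag{5}$$

LEMMA 4.5.

(i) *If $\mathrm{val}(G)\ge\theta^{-1/(4h)}$, then some lists of size $1$ satisfy a random star with probability at least $2/\theta$.*

(ii) *If $\mathrm{col}(G)\le\theta/R$, then any lists with $\sum_u\mu(u)|S(u)|\le R\theta^{-10}$ satisfy a random star with probability at most $(h+2)\theta^{-3}$.*

*Proof.* (i) Let $\sigma$ be an optimal labeling, and let $S(u)=\{\sigma(u)\}$. The probability in (5) is
$$\|G1_\sigma\|^2\ge\sum_v\mu(v)(G1_\sigma)(v,\sigma(v))^2\ge\mathrm{val}(G)^2.$$
The $h$ branches are independent given $u_0$. By convexity, the label $a=\sigma(u_0)$ works for all of them with probability at least $\mathrm{val}(G)^{2h}\ge\theta^{-1/2}\ge2/\theta$.

(ii) Call a list *long* if its size exceeds $R\theta^{-7}$. By Markov's inequality, one of $u_1,\dots,u_h$ has a long list with probability at most $h\theta^{-3}$. Let $S'$ be obtained by emptying the long lists. It suffices to show that $S'$ satisfies the star with probability at most $2\theta^{-3}$.

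Let $g(u,a)=\Pr[\psi_1(a)\in S'(u_1)\mid u_0=u]$, and let $\sigma(u)$ maximize $g(u,\cdot)$. Both $1_\sigma$ and $(\theta^7/R)1_{S'}$ are fractional labelings. By (5) and the Cauchy–Schwarz inequality,
$$\sum_u\mu(u)\max_ag(u,a)=\langle G1_\sigma,G1_{S'}\rangle\le R\theta^{-7}\,\mathrm{col}(G)\le\theta^{-6}.$$
Thus $\max_ag(u_0,a)>\theta^{-3}$ has probability at most $\theta^{-3}$. Given any other center $u_0$, the star is satisfied with probability at most
$$\sum_ag(u_0,a)^h\le R\theta^{-3h}=\theta^{-2h}\le\theta^{-3}.\qquad\square$$

### 4.4. The reduction.

Each digraph will offer a choice among many stars, enough to separate the two probabilities in Lemma 4.5. To keep the number of digraphs small, we select the stars by pairwise independent sampling [3].

Let $m=\lceil\theta^2\rceil$, and let $\Sigma\le|E(G)|^{2h}$ be the number of stars. Choose a prime $p$ with $m\Sigma<p\le2m\Sigma$. Assign $\lfloor p\alpha\rfloor$ residues modulo $p$ to each star of probability $\alpha$, using every residue at most once. If a set of stars has probability $\alpha$, then a uniform residue is assigned to one of them with probability between $\alpha-1/\theta$ and $\alpha$.

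A *position* is a pair $\lambda=(l,r)\in[h]\times[m]$. The instance of Simultaneous Paths is as follows.

- For every position $\lambda$, index $i\in[h]$, left variable $u$, and label $a$, there is a hub $(\lambda,i,u,a)$ of weight $\mu(u)$.
- There is a digraph $D_j$ for each $j=(x_1,y_1,\dots,x_h,y_h)\in\mathbb Z_p^{2h}$. It has a *private hub* of weight $R/p^{2h}$, and a $t_js$-path whose only internal node is this hub.
- The star of $D_j$ at position $\lambda=(l,r)$ is the one to which the residue $x_l+ry_l$ is assigned, if any. For this star and every label $a$ on which all its maps $\psi_i$ are defined, $D_j$ contains the path
$$t_j,\ (\lambda,1,u_1,\psi_1(a)),\ \dots,\ (\lambda,h,u_h,\psi_h(a)),\ s.$$

The maps $\psi_i$ are injective, so the listed paths of $D_j$ are internally disjoint. Hence they are its only $t_js$-paths. The construction takes time $N^{O(t)}$. Each digraph has at most $\gamma=h^2mR+1$ hubs. Since $m\le2\theta^2$ and $\theta\ge8h^2$, we have $h^2m+1\le\theta^3$, and therefore
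$$2^t\le\gamma\le\theta^{h+3}. \tag{6}$$

LEMMA 4.6. *If the formula is satisfiable, the optimal weight is at most $\theta^3$. Otherwise, it exceeds $\theta^{h-10}$.*

*Proof.* In the first case, take the lists $\{\sigma(u)\}$ of Lemma 4.5(i). Buy all hubs $(\lambda,i,u,\sigma(u))$, at total weight $h^2m$. Let $j$ be uniformly random.

For a fixed $l$, the $m$ residues $x_l+ry_l$ are uniform and pairwise independent. Each gives a satisfied star with probability at least $1/\theta$. By Chebyshev's inequality, none does with probability at most $\theta/m\le1/\theta$. The $h$ values of $l$ give independent trials. So at most a fraction $\theta^{-h}=1/R$ of the digraphs still lack a path, and their private hubs have total weight at most 1. The solution has weight at most $h^2m+1\le\theta^3$.

In the second case, let $A$ be a set of hubs of weight at most $\theta^{h-10}=R\theta^{-10}$. Let $S(u)$ be the set of labels $a$ such that $A$ contains some hub $(\lambda,i,u,a)$. Then $\sum_u\mu(u)|S(u)|\le R\theta^{-10}$.

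If $A$ contains the hubs of a path of $D_j$, then either it contains the private hub, or $S$ satisfies a star of $D_j$. The former holds for a fraction at most $\theta^{-10}<1/2$ of the digraphs. By Lemma 4.5(ii), the latter holds for a fraction at most
$$hm(h+2)\theta^{-3}\le4h^2/\theta\le1/2.$$
Thus $A$ is not feasible. □

Choose $h$ so that $(h-13)/(h+3)\ge1-\varepsilon/2$. By (6), the gap in Lemma 4.6 is at least $\theta^{h-13}\ge\gamma^{1-\varepsilon/2}$. Lemma 2.1 transfers this gap to NWBFC and to NWECA with $k=\gamma$, on instances with $\ln n=O(t\ln N)$. The gap exceeds $\gamma^{1-\varepsilon}$ by a factor of at least $2^{\varepsilon t/2}$.

Let $b$ be a sufficiently large constant. For $t=\lceil b\ln\ln N\rceil$, this factor is $\omega(\ln^cn)$, and the reduction takes time $N^{O(\log\log N)}$. For $t=\lceil\ln^bN\rceil$, the factor is $\omega(2^{\ln^{1-\varepsilon}n})$, and the reduction takes quasi-polynomial time. In each case, an algorithm with the stated ratio would decide satisfiability. This proves Theorem 1.1.

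## 5. Algorithm for NWBFC (proof of Theorem 1.3).

We combine greedy spider steps, as in [9, 15], with local-ratio steps [1]. When no good spider exists, we find for each min-core a set of at most $\gamma$ nodes, such that an optimal solution meets at least half of these sets.

### 5.1. Cores and chains.

Bisets $\hat X,\hat Y$ are *strongly disjoint* if $X\cap Y^+=X^+\cap Y=\emptyset$. For a min-core $C$, a *$C$-core* is a member of the family that contains $C$ and no other min-core. All inner parts are nonempty, since $E$ covers $\mathcal F$.

FACT 5.1 (see [16] and [7, Lemmas 2 and 3]). *Every residual family of an uncrossable biset family is uncrossable. In an uncrossable biset family the following hold:*

- *The min-cores are pairwise strongly disjoint.*
- *The $C$-cores are closed under intersection and union.*
- *If $\hat X$ is a $C$-core and $\hat Y$ is a $C'$-core with $C'\ne C$, then $\hat X-\hat Y$ is a $C$-core.*

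Fix a partial solution $I$ and nonnegative weights $w'$. Cores now refer to $\mathcal F_I$.

DEFINITION 5.1. *A node $z$ is an* exit *of a min-core $C$ if no $C$-core has $z$ in its outer part. Otherwise, $M(C,z)$ denotes the smallest $C$-core with $z$ in its outer part.*

*A* $C$-chain *is a sequence of nodes $z_1,\dots,z_\ell$ such that*

- *$z_1$ is in the inner part of $C$;*
- *for even $i$, $z_{i-1}z_i$ is an edge of $E$, called an* edge of the chain;
- *for odd $i\ge3$, $z_{i-1}$ is not an exit of $C$, and $z_i$ is in the inner part of $M(C,z_{i-1})$.*

*The* length *of the chain is $\sum_{i<\ell}w'(z_i)$.*

These objects can be computed under Assumption 1. If $z$ is in the outer part of $C$, then $M(C,z)=C$. Otherwise, choose $u$ in the inner part of $C$. The edge $uz$ covers exactly those $C$-cores whose outer part misses $z$. So $M(C,z)$ is the min-core of $\mathcal F_{I+uz}$ that is a $C$-core, and $z$ is an exit if there is none. Minimum-length chains are then found by a shortest-path computation.

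LEMMA 5.2.

(i) *A $C$-core that is not covered by the edges of a $C$-chain has the last node of the chain in its outer part.*

(ii) *If $I^*\subseteq E$ covers $\mathcal F_I$, then some $C$-chain with all nodes in $V(I^*)$ ends at an exit of $C$ and uses no node more than twice.*

*Proof.* (i) By induction along the chain, the odd-numbered nodes lie in the inner part of the core, and the even-numbered nodes lie in its outer part.

(ii) Consider the $C$-chains with an even number of nodes and all edges in $I^*$, and let $Z$ be the set of their last nodes. Suppose that $Z$ contains no exit. The union of $C$ and the bisets $M(C,z)$, $z\in Z$, is then a $C$-core $\hat X$ with $Z\subseteq X^+$. Some edge $uv\in I^*$ has $u\in X$ and $v\notin X^+$. This edge starts or extends one of our chains, so $v\in Z$, a contradiction.

Among our chains that end at an exit, take one with the fewest nodes. No node occurs at two positions of equal parity, since the chain could then be shortened. □

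### 5.2. The algorithm.

Let $I^*$ be an optimal solution, of weight $\mathsf{opt}$. If the edges between nodes of weight 0 cover $\mathcal F$, we return them. Otherwise, we try polynomially many powers of 2 as a guess $\Lambda$, abandon any run that gets stuck, and return the best solution found. We analyze a run with $\mathsf{opt}\le\Lambda\le2\,\mathsf{opt}$.

Start with $I=\emptyset$ and $w'=w$. While $\mathcal F_I\ne\emptyset$, let $\nu$ be its number of min-cores and put $\tau=10\Lambda/\nu$. Say that $C$ *reaches* $z$ if some $C$-chain of length at most $\tau$ ends at $z$.

For each node $z$, divide the min-cores that reach $z$ into two sets $\mathcal D(z)$ and $\mathcal K(z)$. First put into $\mathcal D(z)$ those for which $z$ is an exit. Then, as long as two remaining min-cores $C,C'$ have $M(C,z)$ and $M(C',z)$ not strongly disjoint, move this pair to $\mathcal D(z)$. The rest form $\mathcal K(z)$. Define
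$$Z_C=\{z:\ w'(z)>0,\ C\in\mathcal K(z),\ |\mathcal K(z)|\ge3\},\qquad y(z)=|\{C:z\in Z_C\}|.$$
Perform one of the following steps.

1. *Spider step.* If $\tau|\mathcal D(z)|>w'(z)$ for some $z$, fix such a node. For every $C\in\mathcal D(z)$, add to $I$ the edges of a minimum-length $C$-chain ending at $z$.
2. *Weight step.* Otherwise, replace $w'$ by $w'-\delta y$, with $\delta$ as large as possible subject to $w'-\delta y\ge0$. The run is stuck if $y=0$.

LEMMA 5.3. *A spider step decreases $\nu$, and the end-nodes of the added edges have $w'$-weight at most $8\tau$ times the decrease.*

*Proof.* Let $d=|\mathcal D(z)|\ge1$. The weight is at most $w'(z)+\tau d<2\tau d$.

Say that an old min-core $C$ *survives* if some new min-core is a $C$-core. By Lemma 5.2(i), a member of $\mathcal D(z)$ for which $z$ is an exit does not survive. If both members $C,C'$ of a moved pair survived, then two distinct new min-cores would contain $M(C,z)$ and $M(C',z)$. This is impossible, because the new min-cores are strongly disjoint. So at least $d/2$ old min-cores do not survive.

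Each old min-core lies in at most one new min-core. Each new min-core contains either one survivor or at least two nonsurvivors. Hence $\nu$ decreases by at least $d/4$. □

LEMMA 5.4. *$|Z_C|\le\gamma$ for every min-core $C$.*

*Proof.* Let $z,z'\in Z_C$, possibly equal. We claim that $z$ is not in the inner part of $M(C,z')$.

Choose distinct $C_1,C_2\in\mathcal K(z)-\{C\}$. The bisets $M(C_1,z)$ and $M(C_2,z)$ have disjoint inner parts, so one of them, say $\hat Y$, has $z'\notin Y$. By Fact 5.1, $M(C,z')-\hat Y$ is a $C$-core, and its outer part contains $z'$. By minimality it equals $M(C,z')$. Its inner part avoids $Y^+$, which contains $z$. This proves the claim.

Consequently, if $Z_C\ne\emptyset$, the union of the bisets $M(C,z')$ over $z'\in Z_C$ is a member of $\mathcal F$ whose boundary contains $Z_C$. □

LEMMA 5.5. *If no spider step is possible, then $V(I^*)$ meets $Z_C$ for at least $\nu/2$ min-cores $C$.*

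*Proof.* Let $C$ be a min-core with $V(I^*)\cap Z_C=\emptyset$. Take its chain $z_1,\dots,z_\ell$ from Lemma 5.2(ii), and let $r\le\ell$ be the largest index with $\sum_{i<r}w'(z_i)\le\tau$. Then $C$ reaches $z_1,\dots,z_r$. There are two cases.

In the first case, $C\in\mathcal D(z_i)$ for some $i\le r$. Since no spider step is possible, the number of such min-cores is at most
$$\sum_{z\in V(I^*)}|\mathcal D(z)|\le w'(V(I^*))/\tau\le\Lambda/\tau.$$

In the second case, $C\in\mathcal K(z_i)$ for all $i\le r$. As $z_\ell$ is an exit, we have $r<\ell$, and so $\sum_{i\le r}w'(z_i)>\tau$. Every node of positive weight in this sum has $|\mathcal K(z_i)|\le2$, because it is not in $Z_C$. A node of positive weight therefore contributes to the sums of at most two such min-cores, and at most twice to each. So there are at most $4\Lambda/\tau$ min-cores in this case.

The two cases together account for at most $5\Lambda/\tau=\nu/2$ min-cores. □

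By Lemmas 5.4 and 5.5, each weight step has $y(V)\le\gamma\nu$ and $y(V(I^*))\ge\nu/2$. In particular, the run is never stuck. Every weight step makes a positive weight zero, so there are at most $n$ weight steps. There are at most $\nu_0$ spider steps. The algorithm thus runs in polynomial time.

The weight steps remove at most $\mathsf{opt}$ from the nodes of $V(I^*)$, and hence at most $2\gamma\cdot\mathsf{opt}$ from all nodes. By Lemma 5.3, a spider step pays at most $80\Lambda/\nu$ per unit decrease of $\nu$. These payments sum to at most $80\Lambda H(\nu_0)$. The original weight of a node in $V(I)$ is at most the amount paid for it plus the total amount removed from it. Therefore
$$w(V(I))\le\bigl(2\gamma+160H(\nu_0)\bigr)\cdot\mathsf{opt},$$
which proves Theorem 1.3.

*Remark.* The sets $Z_C$ contain only nodes of positive weight. So in Theorem 1.3 one may replace $\gamma$ by the largest number of positive-weight nodes in a boundary. In NWECA, every boundary node of a tight cut lies on one of the $k$ existing paths. If the nodes of the existing network are free, the ratio becomes $O(\ln n)$, in agreement with [17]. For the same reason, our lower bounds do not apply to that case.

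## 6. Open problems.

- Is it NP-hard to approximate NWBFC within $\gamma^{1-\varepsilon}\cdot\mathrm{polylog}(n)$? Our reduction is superpolynomial only because it uses $\Theta(\log\log N)$ repetitions.
- Does NWBFC admit ratio $o(\gamma)+O(\ln n)$? Theorem 1.1 leaves room for a ratio such as $O(\gamma/\ln\gamma+\ln n)$.
- Does Theorem 1.3 extend to the general activation costs and the prize-collecting problems of [7]?
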